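\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newenvironment{algo}[1]{\par\medskip\noindent\textbf{#1}\par\nopagebreak\small}{\par\medskip}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\ALG}{\mathit{ALG}}
\newcommand{\ON}{\mathit{ON}}

\begin{document}

\title{Joint replenishment meets deadlines:\\ how fast must the machine be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the online joint replenishment problem with hard deadlines, where each job must be processed on a single preemptive machine after its resources have been ordered. The online algorithm has a machine of speed $\sigma\geq1$, and its ordering cost is compared with the offline optimum at unit speed. We determine the best deterministic competitive ratio up to an absolute constant factor, for every speed and every number $s$ of resources. Below speed 2 the ratio is infinite, and at speed 2 it is exactly $s$. It is $\Theta(\sqrt{s})$ for each fixed speed strictly between 2 and 3, it is $\Theta((s/\log s)^{1/3})$ at speed 3, and it is bounded independently of $s$ for each speed above 3. Without a joint ordering cost, any speed $\sigma>2$ gives a ratio bounded independently of $s$, and the best such bound is exactly $(\sigma-1)/(\sigma-2)$.
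\end{abstract}

\section{Introduction}\label{sec:intro}

In the Joint Replenishment Problem (JRP), demands for several item types arrive over time, and each demand is satisfied by an order placed at or after its arrival. An order costs a joint fee plus a fee for each item type in it. It therefore pays to let demands wait and to serve them together. Waiting is limited either by a waiting cost (JRP-W) or by deadlines (JRP-D).

Gy\"orgyi, Kis, Tam\'asi and B\'ek\'esi~\cite{gktb} added a machine to JRP-W. In their model the demands are jobs, the item types are resources, and a job can be processed once all its resources have been ordered. We ask what the machine does to JRP-D: how cheaply can one order online, if every job has to be \emph{completed} by its deadline?

Each half of this problem is well understood. Without the machine, the best deterministic competitive ratio is 2~\cite{bienkowski}. Without the orders, the preemptive earliest deadline first rule (EDF) meets all deadlines whenever that is possible~\cite{horn}. The difficulty of the combination is that a postponed order may leave the machine idle, and later jobs may leave no room to make up for the lost time. An online algorithm thus needs spare capacity, which we measure by the speed of its machine.

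It turns out that there are two critical speeds. Speed 2 is necessary and sufficient for a finite deterministic ratio. A ratio that does not depend on the number of resources is possible exactly when the speed exceeds 3. If there is no joint fee, the second threshold drops to 2. In this sense, the joint fee costs one unit of machine speed.

Section~\ref{sec:lit} reviews related work, and Section~\ref{sec:prob} contains the model, the results and the tools shared by our algorithms. Section~\ref{sec:game} describes a game from which all our lower bounds are derived. Speeds below 3 are treated in Section~\ref{sec:slow}, and the remaining speeds in Section~\ref{sec:fast}. Section~\ref{sec:conc} lists open questions.

\section{Literature review}\label{sec:lit}

Buchbinder et al.~\cite{buchbinder} give a 3-competitive primal-dual algorithm for JRP-W. Bienkowski et al.~\cite{bienkowski} give a 2-competitive algorithm for JRP-D and a matching lower bound. Both algorithms extend each order by items that will be needed soon, within a budget equal to the joint fee. We use this idea in Theorem~\ref{thm:look}. If deadlines or waiting costs are not known in advance, the best ratio for $s$ item types is $\Theta(\sqrt s)$, see Le et al.~\cite{le} and the discussion in Ezra et al.~\cite{ezra}. The division into light and heavy resources in Theorem~\ref{thm:sqrt}, and the pattern of the adversary in Theorem~\ref{thm:lbsqrt}, come from that setting. In our problem, however, all data of a job are known at its release.

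The online algorithms of~\cite{gktb} are for one resource and unit-time jobs. They are 2-competitive for total completion time and total flow time, and $\sqrt2$-competitive for maximum flow time on regular input. Gy\"orgyi et al.~\cite{gkt} obtain ratio 2 for maximum flow time with distinct release dates. Azar et al.~\cite{azar} pay for deliveries after processing, and Lu et al.~\cite{lu} combine aggregation costs with a batch machine. These papers use completion time or flow time criteria. We know of no earlier work on the model of~\cite{gktb} with hard deadlines.

The comparison of a faster online machine with a slower offline one is due to Kalyanasundaram and Pruhs~\cite{kp}, and Phillips et al.~\cite{phillips} apply it to hard deadlines. Our results without a joint fee resemble the paging bounds of Sleator and Tarjan~\cite{st}. The counters behind them are of the kind used by Young~\cite{young} for file caching, and by Englert and Westermann~\cite{ew} for reordering buffers. The truncated weights in Theorem~\ref{thm:three} are those of the knapsack cover inequalities of Carr et al.~\cite{carr}.

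\section{Problem statement and overview of the results}\label{sec:prob}

There are $s$ resources, numbered $1,\dots,s$, and finitely many jobs. Job $j$ has a release date $r_j$, a deadline $d_j$, a processing time $p_j>0$, and a non-empty set $R(j)$ of required resources. An \emph{order} of a non-empty set $A$ of resources costs $K_0+\sum_{i\in A}K_i$. The \emph{joint cost} $K_0$ and the \emph{item costs} $K_i$ are non-negative and known in advance. Job $j$ is \emph{ready} at time $t$ if each resource of $R(j)$ is ordered at some time in $[r_j,t]$. A machine of speed $\sigma$ performs $\sigma$ units of work per unit of time, on ready jobs only.

Unlike~\cite{gktb}, we allow preemption. Otherwise no constant speed would suffice even with free orders, since a long job in progress can block a short urgent one.

An input is \emph{feasible} if a machine of speed 1 can meet all deadlines when every job is ready at its release date. We consider only feasible inputs. Let $\OPT$ be the least cost $c_\Q$ of a set $\Q$ of orders with which a machine of speed 1 can meet all deadlines. In the notation of~\cite{gktb}, the problem is $1|jrp,r_j,\bar d_j,pmtn|c_\Q$.

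An online algorithm learns all data of job $j$ at time $r_j$, before it decides about ordering at that time. It has a machine of speed $\sigma\geq1$, and it must meet all deadlines on every feasible input. It is \emph{$c$-competitive} if its ordering cost $\ALG$ is always at most $c\cdot\OPT$. Let $c(\sigma,s)$ be the infimum of those $c$ for which a deterministic $c$-competitive algorithm exists for every choice of $K_0,\dots,K_s$. Define $c_0(\sigma,s)$ in the same way for $K_0=0$. Both functions are non-decreasing in $s$ and non-increasing in $\sigma$, and $c\geq c_0\geq1$.

\begin{example}
Let $s=1$, and let the first job have $r_1=0$, $p_1=9$ and $d_1=20$. A second job with $r_2=9$, $p_2=11$ and $d_2=20$ may follow. If the algorithm has not ordered before time 9, it then has 20 units of work to do in 11 units of time. So for $\sigma<20/11$ it must order before time 9. If the second job has $p_2=1$ instead, the algorithm pays for two orders, while one order at time 9 suffices.
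\end{example}

\noindent\emph{Results of the paper.} Put
\[
\beta_2:=\frac{\sigma-1}{\sigma-2}\quad(\sigma\geq2),\qquad
\beta_3:=\frac{\sigma-2}{\sigma-3}\quad(\sigma\geq3),
\]
where a zero denominator gives $\infty$.

\begin{theorem}\label{thm:main}
For all $\sigma\geq1$ and $s\geq1$, with absolute constants in the $\Theta$-notation,
\[
c(\sigma,s)=\begin{cases}
\infty & \text{if }\sigma<2,\\
\Theta\big(\min\{s,\ \sqrt s+\beta_2\}\big) & \text{if }2\leq\sigma<3,\\
\Theta\big(\min\{(s/\log 2s)^{1/3},\ \beta_3\}\big) & \text{if }\sigma\geq3.
\end{cases}
\]
Moreover, $c(2,s)=c_0(2,s)=s$, and $\sup_s c_0(\sigma,s)=\beta_2$ for $\sigma>2$.
\end{theorem}

The theorem follows from the bounds in Table~\ref{tab:results}. In the last row one takes the largest admissible $k$, or uses $c\geq1$ if there is none. The upper bounds allow arbitrary processing times and sets $R(j)$. The lower bounds hold for unit-time jobs that require one resource each, even if the algorithm is allowed an additive constant. We place no limit on running time, and the algorithm of Theorem~\ref{thm:three} enumerates sets of resources.

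\begin{table}[ht]
\caption{Bounds for deterministic algorithms.}\label{tab:results}
\centering\small
\begin{tabular}{lll}
\hline
Speed & Result & Source\\
\hline
$\sigma\geq2$ & $c\leq s$ & Theorem~\ref{thm:two}\\
$\sigma>2$ & $c_0\leq\beta_2$ and $c\leq3\sqrt s+4\beta_2$ & Theorem~\ref{thm:sqrt}\\
$\sigma>3$ & $c\leq2\beta_3$ & Theorem~\ref{thm:look}\\
$\sigma\geq3$ & $c=O((s/\log2s)^{1/3})$ & Theorem~\ref{thm:three}\\
\hline
$\sigma<2$ & $c_0=\infty$ & Theorem~\ref{thm:lbinf}\\
$\sigma\geq2$ & $c_0\geq\min\{s,\beta_2-1\}$ and $\sup_sc_0\geq\beta_2$ & Theorem~\ref{thm:lbpaging}\\
$\sigma<3$ & $c\geq\lfloor\sqrt s\rfloor/2$ & Theorem~\ref{thm:lbsqrt}\\
$\sigma\geq3$ & $c\geq k/4$ if $k\in\{2,4,8,\dots\}$, $k<\beta_3$, $k^3\log_22k\leq s$ & Theorem~\ref{thm:lbthree}\\
\hline
\end{tabular}
\end{table}

\noindent\emph{Preliminaries.} For a set $V$ of jobs, let $p(V)$ be its total processing time, or \emph{work}, and let $V_{\leq d}:=\{j\in V:d_j\leq d\}$. The \emph{load} of $V$ at time $t$ is
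\[
\load_t(V):=\max_{d>t}\frac{p(V_{\leq d})}{d-t},
\]
or $\infty$ if some job of $V$ has $d_j\leq t$. The load is monotone and subadditive in $V$. For fixed $V\neq\emptyset$, it increases continuously to infinity as $t$ approaches the earliest deadline.

Fix an optimal solution $\Q^\star$. Suppose it has $q^\star$ orders, of which $q_i^\star$ contain resource $i$. Then $\OPT=K_0q^\star+I^\star$, where $I^\star:=\sum_{i\geq1}K_iq_i^\star$. We call a job \emph{cleared} at time $t$ if it is ready at $t$ in $\Q^\star$. A job that is not cleared at $t$ starts strictly after $t$ in the optimal schedule, which gives the following.

\begin{observation}\label{obs:opt}
Any set of jobs that are not cleared at $t$ has load less than 1 at $t$. Hence, if $d>t$, $\mu\geq1$ and $p(V_{\leq d})\geq\mu(d-t)$, then the jobs cleared at $t$ carry more than a $1-1/\mu$ fraction of the work of $V_{\leq d}$.
\end{observation}

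Our algorithms assemble an order by adding resources to it, and an added resource counts as ordered at once. A released job $j$ \emph{misses} $i\in R(j)$ if the algorithm has not ordered $i$ at or after $r_j$. A job that misses some resource is \emph{waiting}, and $W$ denotes the current set of waiting jobs.

For $\lambda\geq1$, a \emph{$\lambda$-algorithm} orders exactly at those times $t$ at which $\load_t(W)\geq\lambda$, and each of its orders brings $\load_t(W)$ below $\lambda$. It schedules the ready jobs by EDF. Each order supplies a missing resource to some job, so there are finitely many order times $t_1<\dots<t_q$. By Observation~\ref{obs:opt}, $\Q^\star$ has an order at or before $t_1$.

\begin{lemma}\label{lem:safe}
A $\lambda$-algorithm meets all deadlines if $\sigma\geq\lambda+1$.
\end{lemma}
\begin{proof}
Let $a_j$ be the time at which $j$ becomes ready. By the continuity of the load, $a_j<d_j$ for all $j$, and the jobs with $r_j<t\leq a_j$ have load at most $\lambda$ at any time $t$. EDF meets all deadlines if, for all $t<d$, the jobs with $a_j\geq t$ and $d_j\leq d$ have work at most $\sigma(d-t)$~\cite{horn}. Among these jobs, those with $r_j<t$ have work at most $\lambda(d-t)$. The others have work at most $d-t$, because the input is feasible.
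\end{proof}

At a moment of the run at time $t$, let $\tau_i$ be the last time the algorithm ordered $i$, or $-\infty$. We say that $i$ is \emph{ahead} if $\Q^\star$ orders $i$ in $(\tau_i,t]$. The moments at which the algorithm orders $i$ cut the run into \emph{cycles} of $i$. Different cycles correspond to disjoint time intervals of this form.

\begin{observation}\label{obs:ahead}
Every resource missed by a cleared job is ahead. Resource $i$ is ahead in at most $q_i^\star$ of its cycles.
\end{observation}

Except in Theorem~\ref{thm:two}, we use the following counters. Each resource $i$ has a counter, which starts at 0 and is reset to 0 whenever $i$ is ordered. To \emph{credit} $i$ with an amount is to add this amount to its counter, and to add $i$ to the current order if the counter is now at least $K_i$. The item cost of the resources ordered in this way is at most the total credit.

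For $V\subseteq W$, let $w_i(V)$ be the work of those jobs of $V$ whose missing resource of smallest index is $i$. Thus $\sum_iw_i(V)=p(V)$.

\begin{algo}{Procedure Reduce$(\mu)$, called at time $t$}
\noindent While $\load_t(W)\geq\mu$:
\begin{enumerate}
\item Choose $d>t$ with $p(W_{\leq d})\geq\mu(d-t)$.
\item Credit the resources continuously at rates $w_i(W_{\leq d})$, until a resource $i$ of positive rate has counter $K_i$ and is added to the order.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:credit}
In any run, the following hold.
\begin{enumerate}
\item[(i)] The credits to ahead resources $i$ that leave the counter at most $K_i$ sum to at most $I^\star$.
\item[(ii)] The credits to ahead resources $i$ that have size at most $K_i$ sum to at most $2I^\star$.
\item[(iii)] For $\mu>1$, all calls of Reduce$(\mu)$ together credit at most $\frac{\mu}{\mu-1}I^\star$.
\end{enumerate}
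\end{lemma}
\begin{proof}
Within one cycle of $i$, the credits in (i) sum to at most $K_i$, and those in (ii) to at most $2K_i$. Now apply Observation~\ref{obs:ahead}. By the two observations, Reduce$(\mu)$ gives at least a $1-1/\mu$ fraction of its credit to ahead resources, so (i) implies (iii).
\end{proof}

\section{A game for proving lower bounds}\label{sec:game}

An adversary, an online player and an offline player play $N$ rounds of the following game with \emph{capacity} $\lambda$. A \emph{piece} has a resource, a positive rational size, and a round in which it is created. A \emph{bin} is a finite set of pieces, and different bins may share pieces.

In round $n$ the adversary, who has seen the earlier moves of the online player, presents a finite non-empty family of bins. For each of these bins, the pieces that are not created in round $n$ must all belong to a single bin of round $n-1$. Then each player orders a set of resources at the usual cost, where the empty set is free. A piece is \emph{open} for a player who has not ordered its resource in the round of its creation or later.

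After the moves, the open pieces of each bin of the round must have total size at most $\lambda$ for the online player, and at most 1 for the offline player. The offline player chooses all moves in hindsight. Let $\ON$ be the cost of the online player.

\begin{lemma}\label{lem:game}
Fix the costs, $c>0$, and $\lambda>\sigma-1$. Suppose that for each $N$ the adversary has a strategy that forces $\ON=\Omega(N)$ and lets the offline player pay at most $\ON/c+O(1)$, as $N\to\infty$. Then no deterministic algorithm of speed $\sigma$ has a competitive ratio below $c$. This holds even with an additive constant, and even for unit-time jobs that require one resource each.
\end{lemma}
\begin{proof}
Fix $N$, the strategy and an algorithm. The idea is to give every bin that might ever be presented a time scale of its own.

A \emph{slot} of round $n$ consists of a legal history of $n-1$ online moves and a bin presented after this history. There are finitely many slots. Number them $b=1,2,\dots$ in non-decreasing order of their rounds. Let $Z$ bound the total size of any bin, choose an integer $\Lambda\geq Z+2$ with $(\sigma-1)\Lambda/(\Lambda-1)\leq\lambda$, and put
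\[
L_b:=\Lambda^{-2b},\qquad \theta_b:=-\Lambda L_b.
\]
Thus $\theta_1<\theta_2<\dots<0<\dots<L_2<L_1$. Round $n$ occupies the union of the intervals $[\theta_b,\theta_{b+1})$ over its slots. The online move in round $n$ is the set of all resources that the algorithm orders during this time. Then $\ALG\geq\ON$.

At the start of round $n$, consider each slot $b$ whose history begins with the $n-1$ moves made so far. For each piece of its bin created in round $n$, of size $x$ say, release a job with the same resource, processing time $x(L_b-L_{b+1})$, and deadline $L_b$. All jobs of slot $b$ are released by time $\theta_b$. The jobs of all slots $b'\geq b$ together have work at most
\begin{equation}\label{eq:fit}
ZL_b\leq\theta_{b+1}-\theta_b.
\end{equation}
So the input is feasible: the jobs of each slot $b$ can run in $[\theta_b,\theta_{b+1}]$.

\emph{The online moves are legal.} Suppose that the first $n-1$ moves are legal. Let $b$ be a slot of round $n$ with this history, and let $X$ be the size of its open pieces after round $n$. The jobs of these pieces are not ready before $\theta_{b+1}$. Consider the input that agrees with ours before $\theta_{b+1}$ and has one further job, with release date $\theta_{b+1}$, deadline $L_b$ and processing time $L_b-\theta_{b+1}$. This input is feasible, since by~\eqref{eq:fit} all earlier jobs can be completed by $\theta_{b+1}$. The algorithm acts identically on both inputs before $\theta_{b+1}$, and it meets all deadlines. Therefore
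\[
X(L_b-L_{b+1})\leq(\sigma-1)(L_b-\theta_{b+1}),
\]
which gives $X\leq(\sigma-1)\Lambda/(\Lambda-1)\leq\lambda$.

\emph{The optimum is small.} Place each order of the offline player at the start of its round, and order all resources at time 0. For a slot $b$, let $n$ be the last round at whose start it was considered. The jobs of $b$ come from the pieces of its bin created in rounds $1,\dots,n$. By repeated use of the rule for forming bins, these pieces lie in one bin that was actually presented in round $n$. Hence the jobs of $b$ that are not ready at $\theta_b$ have work at most $L_b-L_{b+1}$. Run them in $[L_{b+1},L_b]$, and run the other jobs of $b$ in $[\theta_b,\theta_{b+1}]$. This shows that $\OPT\leq\ALG/c+O(1)$, while $\ALG\to\infty$ as $N\to\infty$.

Finally, all data are rational. After shifting and scaling time they are non-negative integers, and each job can be replaced by unit-time jobs with the same window and resource. The argument is unchanged.
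\end{proof}

\section{Competitive analysis for speeds below 3}\label{sec:slow}

\subsection{Online algorithms}

\begin{theorem}\label{thm:two}
$c(2,s)\leq s$. In particular, with one resource and speed 2 there is an online algorithm with $\ALG\leq\OPT$.
\end{theorem}
\begin{proof}
We use the following 1-algorithm. While $\load_t(W)\geq1$, run an auxiliary clock, and increase at unit rate the counter of every resource that some job misses. When the counter of such a resource $i$ reaches $K_0+K_i$, add $i$ to the order and reset its counter. If the clock runs for a total of $T$, then $\ALG\leq sT$.

Consider a moment at which the clock runs, at real time $t$. By Observation~\ref{obs:opt}, some waiting job $j$ is cleared. It misses a resource $i$, which $\Q^\star$ orders at some time $u\in[r_j,t]$. Charge the moment to this order. Job $j$ has missed $i$ ever since time $u$, so the clock has advanced by at most $K_0+K_i$ since then. Thus the clock time charged to any order of $\Q^\star$ is at most its cost, and $T\leq\OPT$.
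\end{proof}

\begin{theorem}\label{thm:sqrt}
If $\sigma>2$, then $c_0(\sigma,s)\leq\beta_2$ and $c(\sigma,s)\leq3\sqrt s+4\beta_2$.
\end{theorem}
\begin{proof}
Let $\lambda:=\sigma-1$, so that $\lambda/(\lambda-1)=\beta_2$. If $K_0=0$, form each order by Reduce$(\lambda)$. Lemma~\ref{lem:credit}(iii) gives $\ALG\leq\beta_2\OPT$.

Otherwise scale the costs so that $K_0=1$. Call resource $i$ \emph{light} if $K_i\leq1/\sqrt s$, and \emph{heavy} otherwise. Divide the orders of the algorithm into blocks of $\lceil\sqrt s\rceil$ consecutive ones.

\begin{algo}{Algorithm Light\_Heavy}
\noindent Whenever $\load_t(W)\geq\lambda$, form an order as follows.
\begin{enumerate}
\item Choose $d>t$ with $p(W_{\leq d})\geq\lambda(d-t)$. Credit each resource $i$ with $w_i(W_{\leq d})/p(W_{\leq d})$.
\item Call Reduce$(\lambda)$.
\item If this order completes a block, add all light resources.
\end{enumerate}
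\end{algo}

The joint costs, Step 1 and Step 3 each contribute at most $q$, so $\ALG\leq3q+\beta_2I^\star$. It remains to bound $q$.

The \emph{span} of a block runs from the last order of the previous block (exclusive, or from $-\infty$) to its own last order (inclusive). At most $\lceil\sqrt s\rceil q^\star$ orders lie in blocks whose span contains an order of $\Q^\star$. At any other order no light resource is ahead, so Step 1 credits at least $1/\beta_2$ to heavy ahead resources. If Step 1 orders one of these, it ends a cycle in which that resource is ahead. This happens at most $\sum_{i\text{ heavy}}q_i^\star\leq\sqrt s\,I^\star$ times. The other case occurs at most $\beta_2I^\star$ times, by Lemma~\ref{lem:credit}(i). Hence
\[
q\leq\lceil\sqrt s\rceil q^\star+(\sqrt s+\beta_2)I^\star\leq(\sqrt s+\beta_2)\OPT.\qedhere
\]
\end{proof}

\subsection{Lower bounds on the competitive ratio}

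In each proof we give a strategy to which Lemma~\ref{lem:game} applies.

\begin{theorem}\label{thm:lbinf}
If $\sigma<2$, then $c_0(\sigma,1)=\infty$.
\end{theorem}
\begin{proof}
Let $K_0=0$, $K_1=1$ and $\sigma-1<\lambda<1$. In each round present a bin with one new piece of size 1. The online player orders in every round, and the offline player never does.
\end{proof}

\begin{theorem}\label{thm:lbpaging}
Let $\sigma\geq2$. If $1\leq h<s$ is an integer with $s/h<\beta_2$, then $c_0(\sigma,s)\geq s/h$. Consequently $c_0(\sigma,s)\geq\min\{s,\beta_2-1\}$ and $\sup_sc_0(\sigma,s)\geq\beta_2$.
\end{theorem}
\begin{proof}
Let $K_0=0$ and $K_i=1$ for all $i\geq1$. Since $s/h<\beta_2$, we can choose $\lambda$ with $\sigma-1<\lambda<s/(s-h)$. The adversary keeps a single bin with one piece of size $1/(s-h)$ for each resource. When the online player orders a resource, its piece is replaced by a new one in the next round. The online player must order in every round.

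The offline player takes the $h$ resources that the online player orders least often, and orders each of them whenever it gets a new piece. This leaves an open size of at most 1, and costs at most $h+(h/s)\ON$.

For the first consequence take $h=1$, and use the largest number of resources that is at most $s$ and less than $\beta_2$. If this number is 1, use $c_0\geq1$. For the second take $h=\lfloor s/\beta_2\rfloor+1$, and let $s\to\infty$.
\end{proof}

\begin{theorem}\label{thm:lbsqrt}
If $\sigma<3$, then $c(\sigma,s)\geq\lfloor\sqrt s\rfloor/2$.
\end{theorem}
\begin{proof}
Let $k:=\lfloor\sqrt s\rfloor$ and $\sigma-1<\lambda<2$. Use $k^2$ resources of item cost 1, and let $K_0=k$. The game is played in phases. In the first round of a phase, the adversary creates for each resource a bin with one new piece of size 1. These bins are presented throughout the phase.

In each further round, the adversary selects a resource that the online player has not ordered in this phase. It presents one extra bin, with the piece of this resource and a new piece of size 1 of the same resource. The online player must order. The phase ends after $k$ selections, or when the online player has ordered every resource. In both cases the online player has paid at least $k^2$.

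The offline player orders the selected resources in the first round of the phase. This costs at most $2k$, and leaves at most one open piece in every bin.
\end{proof}

\section{Competitive analysis for speeds at least 3}\label{sec:fast}

\subsection{Online algorithm for speeds above 3}

We now reserve one unit of load for the jobs released since the last order. This allows the algorithm to plan for the older jobs as if no new ones would arrive. Let $\mu:=\sigma-2>1$.

\begin{algo}{Algorithm Look\_Ahead}
\noindent Whenever $\load_t(W)\geq\mu+1$, form an order as follows.
\begin{enumerate}
\item Call Reduce$(\mu)$.
\item Repeat the following until $W=\emptyset$ or this step has credited $K_0$ in total. Find the first time $t'\geq t$ with $\load_{t'}(W)\geq\mu$, and $d>t'$ with $p(W_{\leq d})\geq\mu(d-t')$. Credit continuously at rates $w_i(W_{\leq d})$, until a resource of positive rate is added to the order or the total reaches $K_0$.
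\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:look}
If $\sigma>3$, then Algorithm Look\_Ahead is $2\beta_3$-competitive.
\end{theorem}
\begin{proof}
This is a $(\sigma-1)$-algorithm, so it meets all deadlines. Call its $n$th order \emph{quiet} if $n<q$ and $\Q^\star$ has no order in $(t_n,t_{n+1}]$. Since $\Q^\star$ orders at or before $t_1$, at most $q^\star$ orders are not quiet.

Let the $n$th order be quiet. The jobs released in $(t_n,t_{n+1}]$ are not cleared at $t_{n+1}$, so their load at $t_{n+1}$ is less than 1. By subadditivity, the jobs left waiting after the $n$th order have load greater than $\mu$ at $t_{n+1}$. Hence Step 2 credited the full amount $K_0$, and every time $t'$ that it used satisfies $t'\leq t_{n+1}$. A job cleared at such a time $t'$ is already cleared at $t_n$. By Observations~\ref{obs:opt} and~\ref{obs:ahead}, at least a fraction $1-1/\mu=1/\beta_3$ of this credit went to ahead resources. The same is true of Step 1 in every order.

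Let $Y$ be the credit of Step 1 in all orders plus that of Step 2 in the quiet orders. Lemma~\ref{lem:credit}(i) gives $Y\leq\beta_3I^\star$. The joint costs of the quiet orders sum to at most $Y$. Each other order adds at most $2K_0$, for its joint cost and its Step 2. Thus $\ALG\leq2Y+2K_0q^\star\leq2\beta_3\OPT$.
\end{proof}

As $\sigma\to\infty$, this bound tends to 2, the optimal ratio for JRP-D.

\subsection{Online algorithm for speed 3}

\begin{theorem}\label{thm:three}
$c(3,s)=O((s/\log2s)^{1/3})$.
\end{theorem}

By Theorem~\ref{thm:sqrt} we may assume $K_0>0$, and we scale so that $K_0=1$. Let $g\geq5$ be the least integer with $g\cdot64^g\geq s$, and let $\rho:=4^g$. Then $s\leq g\rho^3\leq\rho^4$ and $\rho=O((s/\log2s)^{1/3})$. We give an $O(\rho)$-competitive 2-algorithm.

For each of the $g$ values $a\in\{2,4,\dots,2^g\}$, let $T(a)$ be the total item cost of the resources with $K_i\leq1/(a\rho)$. Each resource contributes a geometric sum of value at most 2 to $\sum_aa\rho\,T(a)$. This sum is therefore at most $2g\rho^3$, and we can fix $a$ with
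\[
T(a)\leq2\rho\ell,\qquad\text{where }\ell:=\rho/a.
\]
Note that $a\leq\sqrt\rho$. In this subsection, resource $i$ is \emph{light} if $K_i\leq1/(a\rho)$, and \emph{heavy} otherwise.

The algorithm does not know which resources are ahead, but it can list the candidates for this set. A \emph{probe} is a vector $y$ that is zero on the light resources and satisfies $0\leq y_i\leq K_i$ and $\sum_iy_i\leq\rho$. A family $\HH$ of sets of resources is \emph{exposed} if some probe has $\sum_{i\in H}y_i\geq1$ for all $H\in\HH$. The empty family is exposed, and so is every subfamily of an exposed family.

\begin{lemma}\label{lem:sample}
If $\HH$ is not exposed, then there are a set $B$ of heavy resources of item cost less than $\rho$, and sets $H_1,\dots,H_{32a}\in\HH$, not necessarily distinct, such that each heavy resource outside $B$ lies in fewer than 16 of them.
\end{lemma}
\begin{proof}
The probes form a compact convex set. By the minimax theorem, there is a distribution on $\HH$ under which $\mathbb E\sum_{i\in H}y_i<1$ for every probe $y$. Let $B$ consist of the heavy resources with $\Pr[i\in H]\geq1/\rho$. If $B$ had item cost at least $\rho$, some probe of total $\rho$ would be supported on $B$, and its expectation would be at least 1. So $B$ costs less than $\rho$.

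Draw $32a$ sets independently. A heavy resource outside $B$ lies in at least 16 of them with probability at most
\[
\binom{32a}{16}\rho^{-16}\leq\Big(\frac{2ea}{\rho}\Big)^{16}\leq\Big(\frac{2e}{\sqrt\rho}\Big)^{16}<\rho^{-4},
\]
since $2e<1024^{1/4}\leq\rho^{1/4}$. As $s\leq\rho^4$, the union bound completes the proof.
\end{proof}

Divide the orders of the algorithm into \emph{epochs} of $\rho$ consecutive orders, and the epochs into \emph{blocks} of $\ell$ consecutive epochs.

\begin{algo}{Algorithm Speed\_Three}
\noindent Whenever $\load_t(W)\geq2$, form an order as follows.
\begin{enumerate}
\item If this is the first order of an epoch, record $U:=W$ and, for each $j\in U$, the set $M(j)$ of resources it now misses. For $t'\geq t$, let $\HH(t')$ be the family of all sets $H$ whose light resources have item cost at most $\ell$ and for which
\[
\load_{t'}\big(\{j\in U:M(j)\not\subseteq H\}\big)<1.
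\]
These families shrink as $t'$ grows, and only finitely many of them are distinct.
\begin{enumerate}
\item If one of them is exposed, take a probe $y$ for the largest exposed one, and credit each $i$ with $y_i$.
\item If one of them is not exposed, apply Lemma~\ref{lem:sample} to the smallest such family. Add $B$ and the light resources of $H_1,\dots,H_{32a}$ to the order.
\end{enumerate}
\item Otherwise choose $d>t$ with $p(W_{\leq d})\geq2(d-t)$. Put $V:=U\cap W_{\leq d}$ and $\delta:=p(V)-(d-t)$. If $\delta>0$, put $v_i:=\min\{1,w_i(V)/\delta\}$ for each heavy $i$, and let $v$ be the sum of these numbers. If also $v\geq2a$, credit each heavy $i$ with $2v_i/(\rho v)$.
\item Call Reduce$(2)$. If this order completes a block, add all light resources.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
In one epoch, the joint costs are at most $\rho$, Step 1(a) credits at most $\rho$, Step 1(b) costs at most $\rho+32a\ell=33\rho$, and Step 2 credits at most 2. The light resources of Step 3 cost at most $2\rho$ per epoch on average. By Lemma~\ref{lem:credit}(iii), if there are $E$ epochs, then
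\[
\ALG\leq38\rho E+2I^\star.
\]
We show that $E\leq5\,\OPT$.

Define the span of a block as in Theorem~\ref{thm:sqrt}. Call a block \emph{expensive} if the item costs of $\Q^\star$ in its span exceed $\ell$. At most $I^\star$ epochs lie in expensive blocks. In any other block, the light ahead resources have item cost at most $\ell$ at every moment.

Call an epoch, with first order at $t$ and last order at $\bar t$, \emph{quiet} if it is complete, its block is not expensive, and $\Q^\star$ has no order in $(t,\bar t\,]$. At most one epoch is incomplete, and $\Q^\star$ orders at or before $t_1$. So at most $q^\star+I^\star$ epochs are not quiet.

\begin{claim}
In a quiet epoch, Steps 1(a) and 2 credit at least $1/2$ to ahead resources.
\end{claim}
\begin{proof}
Let $H^\star$ be the set of ahead resources at the start of the first order. A job $j\in U$ with $M(j)\not\subseteq H^\star$ is not cleared at $t$, and hence not at $\bar t$. By Observation~\ref{obs:opt}, $H^\star\in\HH(\bar t)$. If this family is exposed, then Step 1(a) credits at least 1 to $H^\star$, and we are done.

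Otherwise Step 1(b) was carried out, and $H_1,\dots,H_{32a}\in\HH(t')$ for every $t'\in[t,\bar t\,]$. Consider Step 2 of a later order of the epoch, at time $t'$. By Observation~\ref{obs:opt}, the cleared jobs of $W_{\leq d}$ have work greater than $d-t'$. They were already cleared at $t$, so they belong to $U$, and thus to $V$. Hence $\delta>0$, and the jobs of $V$ that are not cleared have work less than $\delta$. By Observation~\ref{obs:ahead},
\begin{equation}\label{eq:notahead}
\sum_{i\text{ heavy, not ahead}}v_i<1.
\end{equation}

Next let $H$ be one of $H_1,\dots,H_{32a}$. Since $H\in\HH(t')$, the jobs $j\in V$ with $M(j)\subseteq H$ have work greater than $p(V)-(d-t')=\delta$. Because of Step 1(b), they miss only heavy resources of $H\setminus B$. So the $v_i$ of these resources sum to at least 1. Adding this over the $32a$ sets gives $16v\geq32a$.

Thus $v\geq2a$, and Step 2 credits $2/\rho$ in total. By~\eqref{eq:notahead}, at least half of this goes to ahead resources. The $\rho-1$ later orders together give at least $(\rho-1)/\rho\geq1/2$.
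\end{proof}

A credit to $i$ in Step 1(a) is at most $K_i$, and one in Step 2 is at most $1/(a\rho)<K_i$. By the claim and Lemma~\ref{lem:credit}(ii), there are at most $4I^\star$ quiet epochs. Hence $E\leq q^\star+5I^\star\leq5\,\OPT$.
\end{proof}

\subsection{Lower bound on the competitive ratio}

A single construction matches both of the preceding algorithms up to a constant factor.

\begin{theorem}\label{thm:lbthree}
Let $\sigma\geq3$, and let $k\geq2$ be a power of 2 with $k<\beta_3$ and $k^3\log_22k\leq s$. Then $c(\sigma,s)\geq k/4$.
\end{theorem}
\begin{proof}
Since $k<\beta_3$, we can choose $\lambda$ with $\sigma-1<\lambda<2+1/(k-1)$. Let $K_0=k^2$. There are $k$ \emph{colours}, and each colour has $k^2$ resources of each of the item costs $1,2,4,\dots,k$. This makes $k^3\log_22k$ resources. A \emph{transversal} consists of one resource of each colour.

Every resource has one \emph{current} piece, of size $1/(k-1)$. In every round and for every transversal, the adversary presents the bin formed by the $k$ current pieces of that transversal. The game is played in phases. In the first round of a phase, each current piece that is no longer open for the online player is replaced by a new one. In the first phase all pieces are new.

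In each further round, the adversary selects from each colour a cheapest resource that the online player has not ordered in this phase. It presents one extra bin, with the current pieces of this transversal and a new piece of size 1 of any resource. All these pieces are open for the online player, and their total size is $2+1/(k-1)$. So the online player must order. The phase ends after $k$ selections, or as soon as the item costs of the online player in the phase reach $k^3$. In both cases the online player has paid at least $k^3$.

At a selection, the online player has so far paid item costs $X<k^3$ in the phase. A whole colour costs at least $k^3$, so the selection is possible. If the resource selected from a colour costs $2^m$, then all cheaper resources of that colour have been ordered, at a cost of at least $k^2(2^m-1)$. Summing over the colours, the selected transversal costs at most $k+X/k^2<2k$.

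The offline player fixes the colour on which the online player spends least in the whole game, and orders only in the first round of each phase. This order contains all transversals selected in the phase, and all resources of the fixed colour that get a new current piece. In every transversal bin the piece of the fixed colour is then not open, so the open size is at most 1. In an extra bin only the new piece is open. Thus these moves are legal.

The joint cost and the selected transversals cost at most $3k^2$ per phase, which is at most $3\,\ON/k+O(1)$ in total. After the first phase, a resource gets a new current piece only if the online player ordered it in the preceding phase. So the fixed colour adds at most $\ON/k+O(1)$, and Lemma~\ref{lem:game} applies with $c=k/4$.
\end{proof}

\section{Conclusions}\label{sec:conc}

For joint replenishment with deadlines on one preemptive machine, we have found the deterministic competitive ratio up to a constant factor, for every speed and every number of resources. Several questions remain. How much does randomization help, in particular at speeds 2 and 3? Can the ratio of Theorem~\ref{thm:three} be reached in polynomial time? Our lower bounds use time windows of very different lengths; what is the best ratio when these lengths differ by a bounded factor? Finally, the lower bounds hold for unit-time jobs, but the algorithms may preempt such jobs. Are the two thresholds the same for unit-time jobs without preemption?

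\end{document}
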